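# GAMES WITH APPROXIMATELY CONVEX PAY-OFF

Claude

*Autonomous unpublished manuscript*

## I. Background.

Consider a zero-sum game in which the maximizing player picks $x$ from an arbitrary set $A$, and the minimizing player picks $y$ from a compact convex set $B\subset\mathbb R^n$, $n\ge1$. The pay-off $M(x,y)$ is assumed bounded, and continuous in $y$. Let $\mu$ range over the finitely supported distributions on $A$, and $\nu$ over the Borel distributions on $B$. By the minimax theorem [7], the game has a value

$$v=\sup_\mu\min_y M(\mu,y)=\min_\nu\sup_x M(x,\nu).$$

The *order* of a mixed strategy is the size of its support. Its *loss* is the amount by which its guarantee misses the value: $v-\min_yM(\mu,y)$ for the $x$-player, and $\sup_xM(x,\nu)-v$ for the $y$-player.

Bohnenblust, Karlin and Shapley [3] showed that little randomization is needed when $M$ is convex in $y$. The $y$-player then has an optimal pure strategy, and the $x$-player can make the loss arbitrarily small with order $n+1$. We shall use their underlying result, Theorem 1 of [3].

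**(BKS)** *Suppose a family of continuous convex functions on a compact convex set $K\subset\mathbb R^n$ has supremum at least $t$ throughout $K$. Then for each $\varepsilon>0$ some convex combination of at most $n+1$ of them is at least $t-\varepsilon$ throughout $K$.*

This paper asks how far the hypothesis of convexity can be relaxed. If the convexity inequality is allowed a small error, how many pure strategies must each player use to keep the loss comparable to that error?

## II. Summary and discussion of results.

Following Hyers and Ulam [11], call $\varphi$ *$\delta$-convex* if

$$\varphi(ty+(1-t)y')\le t\varphi(y)+(1-t)\varphi(y')+\delta\qquad(0\le t\le1).$$

Call a game $\delta$-convex if every $M(x,\cdot)$ is. We write $\log$ for the logarithm to base 2, and $C$ for absolute constants that may change from line to line. The standard example is the entropy $H(\lambda)=-\sum\lambda_i\log\lambda_i$, which is 1-convex on a simplex of any dimension.

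Let $D_x(n,k)$ be the supremum, over 1-convex games with $B\subset\mathbb R^n$, of the infimum of the losses of $x$-strategies of order at most $k$. Define $D_y(n,k)$ likewise. For $\delta$-convex games both quantities are multiplied by $\delta$. As in [3], no common bound is imposed on the pay-offs of different games. For $k\ge2$ put

$$\Lambda(n,k)=\log\Big(1+\frac{n}{\log k}\Big).$$

The main result is a pair of examples (§VI) showing that

$$D_x(n,k)\ge\Lambda(n,k)-C,\qquad D_y(n,k)\ge\Lambda(n,k)-C\qquad(k\ge2),\tag{1}$$

together with the matching upper bounds (§§IV, V)

$$D_y(n,k)\le\Lambda(n,k)+C\qquad(k\ge2),\tag{2}$$

$$D_x(n,k)\le\Lambda(n,k)+C\qquad\big(k\ge(n+1)^{15}\big).\tag{3}$$

The orders $1$ and $n+1$ of [3] give a worst-case loss of about $\delta\log n$. By (1), every order up to $2^{n^{o(1)}}$ still gives $(1-o(1))\delta\log n$. For a sufficiently large fixed $K$, and $n$ large in terms of $K$, the order needed to ensure a loss of at most $K\delta$ is

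$$2^{\Theta(n/2^K)}$$

for either player, with absolute implied constants. So the orders $1$ and $n+1$ are both replaced by the same exponential law. In the example for the $x$-player, all the functions $M(x,\cdot)$ but one are exactly convex.

There are two qualifications. For $n+1<k<(n+1)^{15}$ we determine $D_x$ only to within $\log\log(n+1)+C$. Also, when $k$ is exponential in $n$, the $x$-player's example requires $\delta$ to be exponentially small relative to the range of the pay-off. In §VII we show that the second restriction, and some restriction on $k$ in (3), are unavoidable.

The closest earlier work concerns a single function. A $\delta$-convex function in dimension $n$ is within $O(\delta\log(n+1))$ of a convex one [11, 5]. Entropy shows that a dependence on dimension is necessary [4], and sharp constants are known [6]. Combining this theory with [3] gives the loss $O(\delta\log(n+1))$ at orders $1$ and $n+1$, for which no novelty is claimed. The sampling method of Althöfer [1] and of Lipton and Young [13] also gives strategies of small order, but the order depends on the range of the pay-off. I know of no earlier result on the trade-off (1)–(3).

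The examples combine entropy with the subspaces of Kashin [12] and of Garnaev and Gluskin [9]. The upper bounds rest on Theorem 1, a form of Jensen's inequality in which passing to a small part of a distribution removes the dependence of the error on dimension. Its proof borrows two ideas: counting near-coincidences among sums by volume, as in lower bounds for Gelfand widths [8], and passing to a well-spread subfamily by an extremal choice, as in work on sunflowers [2].

## III. Theorem on approximately convex functions.

From now on $\delta=1$ and $L=\lceil\log(n+1)\rceil$.

**LEMMA 1.1.** *Let $\varphi$ be 1-convex on a convex subset of $\mathbb R^n$, and let $z=\sum\lambda_iy_i$ be a finite convex combination of points of that set. Then*

$$\varphi(z)\le\sum\lambda_i\varphi(y_i)+\min\{H(\lambda)+1,\ L\}.$$

Proof: This is standard. Place the points of positive weight at leaves of a binary tree, with $y_i$ at depth $l_i$, and apply 1-convexity at each branching. The accumulated error is at most $\sum\lambda_il_i$. Kraft's inequality permits $l_i=\lceil\log(1/\lambda_i)\rceil$, which gives the first bound.

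For the second, minimize $\sum\lambda_i\varphi(y_i)$ over the weights with barycenter $z$. An extreme minimizer has at most $n+1$ positive entries, and these fit in a tree of depth $L$. ∎

Now let $\nu$ be a finitely supported distribution on $[0,1]^n$, and let $r,J$ be positive integers. Put $c=10n/r$ and $\tau=2^{-J}r$. A *profile* is an integer vector $m=(m_0,\dots,m_J)$ with $0\le m_j\le2^jr$. Given independent samples $Y_{ji}$ from $\nu$, define

$$S(m)=\sum_{j=0}^J4^{-j}\sum_{i=1}^{m_j}Y_{ji},\qquad u(m)=\sum_{j=0}^J(2^jr-m_j).$$

Let $q(m)>0$ be the largest probability with which $S(m)$ falls in a closed axis-parallel cube of side $\tau$. Adding an independent summand cannot raise this probability, so $q$ is non-increasing in each $m_j$.

**LEMMA 1.2.** *There is a profile $m$ with $u(m)\le r/2$ such that $q(m-e_j)\le2^cq(m)$ whenever $m_j>0$. Here $e_j$ is the $j$th unit vector.*

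Proof: Choose $m$ to maximize $q(m)2^{-cu(m)}$. Comparison with $m-e_j$ gives the second property.

For the first, compare $m$ with the shifted profile

$$m'_j=\min(m_{j+1},2^jr)\quad(j<J),\qquad m'_J=2^Jr.$$

Since $\max(0,2^jr-m_{j+1})\le\frac12(2^{j+1}r-m_{j+1})$, we have $u(m')\le u(m)/2$.

The terms of $S(m')$ with $j<J$ have a sum distributed as $4S(m'')$, where $m''=(0,m'_0,\dots,m'_{J-1})\le m$. This sum therefore lies in some cube of side $4\tau$ with probability at least $q(m)$. The terms with $j=J$ always have their sum in $[0,\tau]^n$. A cube of side $5\tau$ is covered by $5^n$ cubes of side $\tau$, so $q(m')\ge5^{-n}q(m)$.

Maximality of $m$ now gives $cu(m)/2\le n\log5$. Hence $u(m)\le r(\log5)/5<r/2$. ∎

**THEOREM 1.** *Let $\nu$ be a finitely supported distribution on $\mathbb R^n$ and $r$ a positive integer. There is a probability distribution $\pi\le2^{10n/r}\nu$ whose barycenter $z$ satisfies*

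$$\varphi(z)\le\int\varphi\,d\pi+\log r+6$$

*for every continuous 1-convex $\varphi$ on the convex hull of the support of $\nu$.*

Proof: After an affine change of coordinates, the support lies in $[0,1]^n$. Fix $J\ge1$ and take $m$ from Lemma 1.2. The total weight $w=\sum_j4^{-j}m_j$ satisfies

$$r\le\tfrac32r-u(m)\le w\le2r.$$

The point $V=S(m)/w$ is a convex combination of the $Y_{ji}$, $i\le m_j$, with weights $\lambda_{ji}=4^{-j}/w$. Their entropy is

$$H(\lambda)=\log w+\frac1w\sum_j2j\,4^{-j}m_j\le\log(2r)+\sum_{j\ge0}2j\,2^{-j}=\log r+5.$$

By Lemma 1.1, for every outcome of the samples,

$$\varphi(V)\le\sum\lambda_{ji}\varphi(Y_{ji})+\log r+6.\tag{4}$$

Let $E$ be the event that $S(m)$ falls in a fixed cube attaining $q(m)$. For $i\le m_j$ and any point $y$, independence gives

$$\Pr(Y_{ji}=y\mid E)\le\frac{\nu(y)\,q(m-e_j)}{q(m)}\le2^c\nu(y).$$

Let $\pi_J$ be the average of these conditional laws, with weights $\lambda_{ji}$. Then $\pi_J\le2^c\nu$, and its barycenter is $z_J=\mathbb E(V\mid E)$.

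On $E$, each coordinate of $V-z_J$ has absolute value at most $\tau/w\le2^{-J}$. Take the conditional expectation of (4) given $E$. Since $\varphi$ is uniformly continuous,

$$\varphi(z_J)\le\int\varphi\,d\pi_J+\log r+6+o(1)\qquad(J\to\infty).$$

The $\pi_J$ do not depend on $\varphi$, and any limit point of them serves as $\pi$. ∎

**COROLLARY 1.1.** *Let $\nu$ be a Borel distribution on $B$ and $r$ a positive integer. There is a distribution $\nu'$ on $B$, of order at most $2^{11n/r}$, such that*

$$\int\varphi\,d\nu'\le\int\varphi\,d\nu+\log r+7$$

*for every continuous 1-convex $\varphi$ on $B$.*

Proof: Finitely supported distributions are weakly dense, and those of order at most a given number form a weakly compact set. We may therefore assume that $\nu$ has finite support.

If $r\ge n$, the barycenter of $\nu$ suffices by Lemma 1.1, because $L\le\log r+2$. For $r<n$ we use downward induction, and assume the assertion for $2r$.

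Put $\rho=2^{-10n/r}$. Theorem 1 gives $\nu=\rho\pi+(1-\rho)\nu_1$ for some distribution $\nu_1$. Split $\nu_1$ in the same way, and continue until $\lceil1/\rho\rceil$ pieces have been removed. The remaining mass $\theta$ is at most $1/e$.

Replace each removed piece by an atom of the same mass at its barycenter, and apply the assertion for $2r$ to the normalized remainder. The total error is at most

$$(1-\theta)(\log r+6)+\theta(\log r+8)\le\log r+7.$$

With $t=n/r>1$, the number of atoms is at most $2^{10t}+1+2^{11t/2}\le2^{11t}$. ∎

## IV. Application to the y-player.

**THEOREM 2.** *$D_y(n,1)\le L$, and $D_y(n,k)\le\Lambda(n,k)+11$ for every $k\ge2$.*

Proof: Start with an optimal $\nu$. Its barycenter has loss at most $L$, by Lemma 1.1 and weak approximation.

For $k\ge2$, apply Corollary 1.1 with $r=\lceil11n/\log k\rceil$. The resulting strategy has order at most $k$ and loss at most $\log r+7$. Finally, $r\le11(1+n/\log k)$. ∎

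## V. Application to the x-player.

The set $A$ has no geometry, so barycenters are not available to this player. We instead sample from a good strategy, which works where all pay-offs are moderate. Theorem 1 then shows that the set where the sample does badly can be covered by few convex pieces. Each piece is repaired by means of (BKS).

**LEMMA 3.1.** *Let $\{\varphi_\alpha\}$ be a uniformly bounded family of continuous 1-convex functions on a compact convex set $K\subset\mathbb R^n$.*

*(a) If $\sup_\alpha\varphi_\alpha\ge t$ on $K$ and $\varepsilon>0$, some convex combination of at most $n+1$ of them is at least $t-L-\varepsilon$ on $K$.*

*(b) If a finite convex combination $\sum\mu_\alpha\varphi_\alpha$ is non-negative on $K$, there are affine functions $\ell_\alpha\le\varphi_\alpha$ with $\sum\mu_\alpha\ell_\alpha\ge-L-1$ on $K$.*

Proof: For $\varphi$ in the family, consider the points on or above the convex hull of its graph. They form a closed convex set. By Lemma 1.1, this set omits $(z,s)$ whenever $z\in K$ and $s<\varphi(z)-L$. A strictly separating hyperplane cannot be vertical, because the set contains $(z,\varphi(z))$. Hence the affine minorants of $\varphi$ have supremum at least $\varphi-L$.

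For (a), apply (BKS) to all affine minorants of all the $\varphi_\alpha$. For (b), apply it to the sums $\sum\mu_\alpha\ell_\alpha$ of affine minorants. This family is closed under convex combinations. ∎

In the next two lemmas we use John's theorem to choose affine coordinates in which a given convex body $Z$ contains the unit ball and lies in the concentric ball of radius $n$. We also use the volume bound $(1+2D/\eta)^n$ on the size of an $\eta$-separated subset of a ball of radius $D$.

**LEMMA 3.2.** *Let $Z\subset\mathbb R^n$ be compact and convex, with interior. Let finitely many 1-convex functions $f_i$ on $Z$ take values in a common interval of length $R\ge1$, and suppose a convex combination $\sum p_if_i$ is non-negative. Then some average $\psi$ of $T=\lceil nR^2\ln(3nR)\rceil$ of them, with repetitions allowed, satisfies $\psi\ge-3$ on $Z$.*

Proof: Put $\eta=1/R$, and let $\Gamma$ be a maximal $\eta$-separated subset of $Z$. Then $|\Gamma|\le(3nR)^n$. Draw $T$ functions independently according to $p$, and let $\psi$ be their average. At each $\gamma\in\Gamma$, Hoeffding's inequality gives

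$$\Pr(\psi(\gamma)<-1)\le e^{-2T/R^2}\le(3nR)^{-2n}.$$

Some draw therefore has $\psi\ge-1$ on all of $\Gamma$.

Given $z\in Z$, choose $\gamma\in\Gamma$ within distance $\eta$ of $(1-\eta)z$. Then $\gamma=(1-\eta)z+\eta w$ with $|w|\le1$, so $w\in Z$. Hence $-1\le\psi(\gamma)\le\psi(z)+\eta R+1=\psi(z)+2$. ∎

**LEMMA 3.3.** *Let $\psi$ be continuous and 1-convex on $B$, and let $r$ be a positive integer. Suppose $-3\le\psi\le2L$ on a compact convex set $Z\subset B$ with interior in $\mathbb R^n$. Then*

$$Q=\{y\in B:\psi(y)\le-\log r-18\}$$

*can be covered by at most $Cn^42^{10n/r}$ closed half-spaces disjoint from $Z$.*

Proof: The $2n$ half-spaces $\pm y_i\ge2n$ miss $Z$. It remains to cover $Q_0=Q\cap[-2n,2n]^n$, which lies in the ball of radius $D=2n^2$ and may be assumed non-empty. Put $\eta=1/(2L)$. Let $\Gamma$ be a maximal $(\eta/4)$-separated subset of $Q_0$, so that $|\Gamma|\le(33n^2L)^n$.

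Take any non-empty $\Gamma'\subset\Gamma$, and apply Theorem 1 to the uniform distribution on $\Gamma'$. The resulting $\pi$ has a barycenter $z$ with $\psi(z)\le-12$. Since $0\in Z$ and $\eta\le\frac12$,

$$\psi((1-\eta)z)\le-12(1-\eta)+2L\eta+1\le-4.$$

Thus $(1-\eta)z\notin Z$. By separation there is a vector $a$ with $a\cdot y\le1$ on $Z$ and $a\cdot z>1/(1-\eta)>1+\eta$. Since $Z$ contains the unit ball, $|a|\le1$.

Let $G=\{y\in\Gamma':a\cdot y\ge1+\eta/2\}$. Then

$$1+\eta<\int a\cdot y\,d\pi\le1+\eta/2+D\,\pi(G).$$

So $\pi(G)\ge1/(8n^2L)$, and the bound on $\pi$ in Theorem 1 gives

$$|G|\ge\theta|\Gamma'|,\qquad\theta=\frac{2^{-10n/r}}{8n^2L}.$$

The half-space $a\cdot y\ge1+\eta/4$ misses $Z$ and contains every point within $\eta/4$ of $G$.

Begin with $\Gamma'=\Gamma$, delete $G$, and repeat. After at most $1+\theta^{-1}\ln|\Gamma|$ rounds nothing is left, and the half-spaces obtained cover $Q_0$. The stated count follows from $L\ln(33n^2L)\le Cn$. ∎

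**THEOREM 3.** *There is an absolute constant $C_0$ such that, for each positive integer $r$, every 1-convex game with $B\subset\mathbb R^n$ has an $x$-strategy of order at most $C_0n^{13}2^{20n/r}$ and loss at most $\log r+20$.*

Proof: The case of a one-point $B$ is trivial. Otherwise we pass to the affine hull and assume that $B$ has interior. Add a constant to $M$ so that $v=1$, and choose a finitely supported $\mu$ with $M(\mu,\cdot)\ge0$.

*A common lower bound.* We first split $\mu$ into extreme strategies, in the manner of [3, §VII]. Lemma 3.1(b) gives affine functions $\ell_x\le M(x,\cdot)$ with $\sum\mu_x\ell_x\ge-L-1$ on $B$. Consider the distributions $\xi$ on the support of $\mu$ for which $\sum\xi_x\ell_x=\sum\mu_x\ell_x$. They form a polytope, defined by non-negativity and $n+2$ linear equations. Its vertices have order at most $n+2$, and $\mu$ is a mixture of them.

Let $f_i$ be the pay-off functions of these vertices. They are continuous and 1-convex, some convex combination of them is non-negative, and

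$$f_i\ge-L-1\ge-2L\quad\text{on }B.\tag{5}$$

*Sampling.* Let $m$ be the bound of Lemma 3.3, rounded up, and set

$$R=4L^2m,\qquad U=\{y\in B:\max_if_i(y)<R\}.$$

The set $U$ is relatively open in $B$, so it is empty or has interior. If it is empty, let $\psi$ be any one of the $f_i$. Otherwise let $Z$ be its closed convex hull. By (5) and Lemma 1.1, all the $f_i$ lie between $-2L$ and $R+L$ on $Z$. This interval has length at most $2R$. Lemma 3.2 supplies an average $\psi$ of $T=\lceil4nR^2\ln(6nR)\rceil$ of the $f_i$, with $\psi\ge-3$ on $Z$.

*Covering.* Define $Q$ from $\psi$ as in Lemma 3.3. If $Q$ is empty, we use the strategy with pay-off $\psi$, whose loss is at most $\log r+19$. Otherwise let $W$ be the convex hull of $Q$. It is compact, and $\psi<L$ on $W$ by Lemma 1.1. Put $U'=\{y\in U:\psi(y)<L\}$.

We claim that $Q$ is covered by at most $m$ non-empty compact convex sets $K_j\subset W$ that miss $U'$. If $U'$ is empty, take $W$ alone. If not, the closed convex hull of $U'$ has interior and lies in $Z$, and on it $-3\le\psi\le2L$. Apply Lemma 3.3 to that hull, and intersect the half-spaces with $W$.

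Each $K_j$ misses $U'$ and has $\psi<L$ on it, so it misses $U$. That is, $\max_if_i\ge R$ on $K_j$.

*Repair.* By Lemma 3.1(a), some convex combination $g_j$ of at most $n+1$ of the $f_i$ is at least $R-2L$ on $K_j$. Let $g$ be the average of the $g_j$. By (5), $g\ge-2L$ on $B$ and $g\ge R/m-2L$ on $Q$. Use the strategy with pay-off

$$F=\Big(1-\frac1{2L}\Big)\psi+\frac1{2L}\,g.$$

On $Q$ we have $F\ge-2L+R/(2Lm)=0$. Off $Q$ we have $F\ge-\log r-19$. Since $v=1$, the loss is at most $\log r+20$.

In either case the order is at most $(n+2)\big(T+m(n+1)\big)$. Here $R\le Cn^52^{10n/r}$ and $\ln(6nR)\le Cn$, so $T\le Cn^{12}2^{20n/r}$. This gives the stated bound. ∎

**COROLLARY 3.1.** *$D_x(n,n+1)\le L$, and $D_x(n,k)\le\Lambda(n,k)+C$ for $k\ge(n+1)^{15}$.*

Proof: Since $\sup_xM(x,y)\ge v$ for every $y$, Lemma 3.1(a) gives the first assertion. This also settles the second when $n+1<C_0$.

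If $n+1\ge C_0$, then $C_0n^{13}\le k^{14/15}$. Theorem 3 with $r=\lceil300n/\log k\rceil$ gives order at most $k$ and loss at most $\Lambda(n,k)+29$. ∎

## VI. Construction of the examples.

We use the following theorem of Kashin [12] and of Garnaev and Gluskin [9]; see also [8, Theorem 1.1]. *There is an absolute constant $C_1\ge1$ such that, whenever $N>n$, some linear map $P:\mathbb R^N\to\mathbb R^n$ satisfies*

$$\|w\|_2^2\le C_1\frac{\ln(eN/n)}{n}\,\|w\|_1^2\qquad\text{for all }w\in\ker P.$$

Given $k\ge2$, take such a map with $N=2kn$, and set

$$r=\Big\lfloor\frac{n}{4C_1\ln(2ek)}\Big\rfloor.$$

If $r=0$, then $\Lambda(n,k)\le C$ and (1) is trivial. We therefore assume $r\ge1$. Then $r\le n$ and $\log r\ge\Lambda(n,k)-C$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$. Put $B=P\Delta$ and $b_j=Pe_j$. For $y\in B$ let $\Delta(y)=\{\lambda\in\Delta:P\lambda=y\}$. Two probability vectors differ by at most 2 in the $\ell_1$ norm, so

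$$\|\lambda-\lambda'\|_2\le1/\sqrt r\qquad\text{for }\lambda,\lambda'\in\Delta(y).\tag{6}$$

For $a\in\mathbb R^N$ with non-negative entries, define

$$h(y)=\min_{\lambda\in\Delta(y)}H(\lambda),\qquad g_a(y)=\min_{\lambda\in\Delta(y)}a\cdot\lambda.$$

For each $y$ fix a vector $\lambda^y\in\Delta(y)$ of entropy $h(y)$.

**LEMMA 4.1.** *The functions $h$ and $g_a$ are continuous and non-negative, $h$ is 1-convex, and $g_a$ is convex. Moreover,*

$$h(b_j)=0,\qquad g_a(b_j)\le a_j,\qquad\|\lambda^y\|_2^2\ge2^{-h(y)}.$$

Proof: By Hoffman's bound [10], the polytope $\Delta(y)$ is a Lipschitz function of $y\in B$ in the Hausdorff metric. This gives continuity. A convex combination of minimizers at $y$ and $y'$ is admissible at the corresponding combination of $y$ and $y'$, which gives both convexity statements. The assertions at $b_j$ hold because $e_j\in\Delta(b_j)$. Finally, Jensen's inequality gives $\sum\lambda_j^2\ge2^{\sum\lambda_j\log\lambda_j}=2^{-H(\lambda)}$. ∎

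**THEOREM 4.** *With $k\ge2$ and $r\ge1$ as above,*

$$D_x(n,k)\ge\log r-4,\qquad D_y(n,k)\ge\log r-3.$$

*Consequently (1) holds. The first bound is obtained from games in which $A$ is finite and all but one of the functions $M(x,\cdot)$ are convex.*

Proof: *The $x$-player.* We may assume $\log r>4$. Give the $x$-player one strategy with pay-off $h$. For each $r$-element set $S\subset\{1,\dots,N\}$, add a strategy with pay-off $tg_S$. Here $g_S$ is $g_a$ for the indicator vector $a$ of $S$, and $t>0$ will be large.

The sets used by a strategy of order at most $k$ contain at most $kr<N$ indices. If $j$ lies in none of them, every pay-off used vanishes at $b_j$. Such a strategy therefore guarantees only $0$.

To estimate the value, suppose $h(y)\le\log r-4$. Then $\|\lambda^y\|_2^2\ge16/r$. Let $S$ index the $r$ largest entries of $\lambda^y$. Each other entry is at most $1/r$, so the squares of the other entries sum to at most $1/r$. The restriction of $\lambda^y$ to $S$ thus has Euclidean norm at least $3/\sqrt r$. By (6), the restriction of every $\lambda\in\Delta(y)$ to $S$ has norm at least $2/\sqrt r$. Hence $g_S(y)\ge2/\sqrt r$.

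Now play $h$ with probability $1-\varepsilon$, and a uniformly random $S$ otherwise. If $t$ is large enough, the expected pay-off is at least $(1-\varepsilon)(\log r-4)$ at every $y$. Letting $\varepsilon\to0$ proves the first bound.

*The $y$-player.* Let

$$A=\{a\in[0,\sqrt r\,]^N:\|a\|_2^2\le kr\},\qquad M(a,y)=h(y)+3g_a(y).$$

Playing $b_j$ with $j$ uniform concedes at most $\frac3N\sum a_j\le3\sqrt{kr/N}\le3$. So $v\le3$.

Given any $y_1,\dots,y_k\in B$, form the unit vectors $u^i=\lambda^{y_i}/\|\lambda^{y_i}\|_2$, and put $a_j=\sqrt r\,\max_iu^i_j$. Then $a\in A$. Write $h(y_i)=\log r-2s_i$. For $\lambda\in\Delta(y_i)$, inequality (6) and Lemma 4.1 give

$$a\cdot\lambda\ge\sqrt r\;u^i\cdot\lambda\ge\sqrt r\,\|\lambda^{y_i}\|_2-1\ge2^{s_i}-1.$$

If $s_i>0$, it follows that $3g_a(y_i)\ge3s_i\ln2\ge2s_i$. If $s_i\le0$, then $3g_a(y_i)\ge2s_i$ because $g_a\ge0$. Thus $M(a,y_i)\ge\log r$ for all $i$, and every strategy of order at most $k$ has loss at least $\log r-3$. ∎

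## VII. Limits of the results.

The orders that occur in [3] can be treated more precisely.

**EXAMPLE.** Let $B$ be the $n$-dimensional simplex of probability vectors $(y_0,\dots,y_n)$, and put $d_i(y)=y_i-1/(n+1)$.

First give the $x$-player the $n+2$ pay-offs $H$ and $t\max(d_i,0)$. A strategy that omits $H$ earns $0$ at the center of $B$. One that omits the $i$th of the other pay-offs earns $0$ at the $i$th vertex. But those other pay-offs vanish simultaneously only at the center. Spreading a small probability over them shows that the value tends to $\log(n+1)$ as $t\to\infty$.

Next use the $n+1$ pay-offs $H+td_i$. The uniform distribution on the vertices concedes $0$, while the least amount conceded by a pure strategy tends to $\log(n+1)$ as $t\to\infty$.

With Theorem 2 and Corollary 3.1, these games show that both $D_x(n,n+1)$ and $D_y(n,1)$ lie between $\log(n+1)$ and $\lceil\log(n+1)\rceil$.

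In particular, $D_x(n,n+1)$ exceeds $\Lambda(n,n+1)$ by about $\log\log n$, so (3) cannot hold for all $k\ge n+1$. For $n+1<k<(n+1)^{15}$ our results give

$$\log n-\log\log(n+1)-C\le D_x(n,k)\le\lceil\log(n+1)\rceil,$$

and we have not located the transition within this range.

The two players differ in their sensitivity to the size of the pay-off. If a 1-convex game takes values in an interval of length $R\ge1$, Lemma 3.2 gives the $x$-player loss at most 4 with order $\lceil nR^2\ln(3nR)\rceil$. Any example that forces exponential order on this player for loss 4 must therefore have exponentially large range. For pay-offs in $[0,1]$, the $x$-player's lower bound thus describes the limit $\delta\to0$. The $y$-player's example has pay-offs between $0$ and $\log(n+1)+3\sqrt n$, since $h\le\log(n+1)$ by Carathéodory's theorem. After scaling to $[0,1]$, it applies already when $\delta$ is of order $n^{-1/2}$.

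Finally, Theorem 1 has a purely geometric form. Apply it to the least-entropy function $h$ of any $N$ points in $\mathbb R^n$, with $\nu$ uniform. It shows that some point of their convex hull has two representations, one with all weights at most $2^{10n/r}/N$ and one with entropy at most $\log r+6$. The entropy bound cannot be replaced by a bound of $Cr$ on the number of terms. For points on the moment curve, a convex combination of at most $n/2$ of them has no other representation, however large $N$ is.

## BIBLIOGRAPHY

1. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, Linear Algebra Appl. 199 (1994).

2. R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).

3. H. F. Bohnenblust, S. Karlin, L. S. Shapley, Games with continuous, convex pay-off, RAND paper P-66, revised 12 August 1949.

4. E. Casini, P. L. Papini, A counterexample to the infinity version of the Hyers and Ulam stability theorem, Proc. Amer. Math. Soc. 118 (1993).

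5. P. W. Cholewa, Remarks on the stability of functional equations, Aequationes Math. 27 (1984).

6. S. J. Dilworth, R. Howard, J. W. Roberts, Extremal approximately convex functions and estimating the size of convex hulls, Adv. Math. 148 (1999); Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam, Adv. Math. 172 (2002).

7. K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953).

8. S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010); arXiv:1002.0672.

9. A. Yu. Garnaev, E. D. Gluskin, On widths of the Euclidean ball, Soviet Math. Dokl. 30 (1984).

10. A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

11. D. H. Hyers, S. M. Ulam, Approximately convex functions, Proc. Amer. Math. Soc. 3 (1952).

12. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Math. USSR Izv. 11 (1977).

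13. R. J. Lipton, N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, Proc. 26th ACM Symposium on Theory of Computing (1994).
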